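\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumerate}
\usepackage{natbib}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bdelta}{\bm{\delta}}
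\newcommand{\bsigma}{\bm{\sigma}}

\title{Coverage of the Classification Regions under\\ Random Factual and Counterfactual Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The answers to factual and counterfactual queries force the decision of an unknown linear classifier on two classification regions. We ask how much of the population these regions cover when the queried points are random members of that population. For Gaussian data in dimension $p$, we derive a variational formula for the coverage. It holds for every norm-based distance and every weight vector, and it is exact up to a vanishing relative change in the numbers of queries. We also obtain explicit limit laws. With factual queries, the coverage rises from zero to one on the scale of $p^{3/2}$ queries. With counterfactual queries and typical weights, it stays near zero until only about $p^{2/3}$ of $p$ queries are missing under the $\ell_\infty$-distance, and about $\log p/\log\log p$ under the $\ell_1$-distance. Finally, robustness can speed up disclosure exponentially: there are models for which $p-1$ ordinary counterfactuals cover almost nobody, while $O(\log p)$ robust counterfactuals cover everybody.
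\end{abstract}

\section{Introduction}
An institution that explains its automated decisions also discloses information about its model. A counterfactual explanation tells an applicant the smallest change of features that would reverse the decision \citep{wachter}. Someone who collects these explanations from ordinary applicants may be able to deduce the decisions for other people without ever contacting the model.

Most work on model extraction measures disclosure by the recovery of parameters or the accuracy of a surrogate. This was done for factual queries by \citet{lowd} and \citet{tramer}, and for counterfactual queries by \citet{aivodji}, \citet{dissanayake} and \citet{zhao}, among others; see \citet{oksuz} for a survey. For linear models, \citet{yadav} observe that one Euclidean counterfactual gives the direction of the weight vector. \citet{otto} treat arbitrary norms. They recover the hyperplane from one counterfactual if the norm is differentiable, and from $p+1$ targeted counterfactuals otherwise. For queries that cannot be targeted, they introduce the \emph{classification regions}, which consist of the points whose decision is implied by the answers, and describe them by convex constraints. They do not study how large these regions are.

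For factual queries alone, the complement of the regions is the disagreement region of active learning \citep{cohn}, and their probability is the coverage of perfect selective classification \citep{elyaniv,wiener}. For homogeneous classifiers on the sphere, the disagreement coefficient of \citet{hanneke} bounds the uncovered mass after $n$ queries by $p^{3/2}/n$, up to logarithmic factors. The same exponent appears in stochastic geometry: \citet{kabluchko} shows that the zero cell of an isotropic Poisson hyperplane tessellation has asymptotically $\sqrt{2\pi/3}\,p^{3/2}$ facets on average. We are not aware of any coverage result for counterfactuals under a non-differentiable norm.

Our main tool is the Gaussian comparison inequality of \citet{gordon}, in the two-sided form developed by \citet{stojnic} and \citet{thrampoulidis}. Gordon's inequality and conic integral geometry are known to locate the number of random linear equations that single out one point of a convex set \citep{chandrasekaran,amelunxen}. The diameter of a random section is also well studied \citep{giannopoulos}. Coverage depends on a different quantity, the mean width of a non-central section that is further cut by random half-spaces, and we need it with the exact constant.

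In this work, we ask (i) which part of a Gaussian population lies in the classification regions after a given number of random queries, and (ii) how this depends on the distance function and on robustness. Our contributions are as follows:
\begin{enumerate}
\item For every norm, every weight vector and any mix of factual and counterfactual queries, we show that the undecided points lie, in measure, between two slabs around the hyperplane. Both widths are given by one variational formula, evaluated at slightly different numbers of queries.
\item We determine the limiting coverage, including constants, for factual queries, for $\ell_\infty$-counterfactuals combined with factual queries, and for $\ell_1$-counterfactuals. The two polyhedral norms have the same extraction bound in \citet{otto}, but their transitions occur on very different scales.
\item We show that logarithmically many random robust counterfactuals can determine a model about which $p-1$ ordinary counterfactuals imply almost no decision.
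\end{enumerate}

\section{Preliminaries}
Vectors are written in boldface, $\|\cdot\|$ is the Euclidean norm, and $t_+=\max\{t,0\}$. We write $\mu$ for the standard Gaussian measure on $\R^p$, where $p\ge2$, and $\varphi$ and $\Phi$ for the standard normal density and distribution function.

The unknown classifier has the \emph{score} $s(\bx)=\ba^\top\bx-b$ with $\|\ba\|=1$. It answers \textit{`Yes'} if $s(\bx)\ge0$ and \textit{`No'} otherwise. A candidate $(\ba',b')$ has the score $s'(\bx)=\ba'^\top\bx-b'$. A \emph{factual query} returns the label of a point. A \emph{counterfactual (CF) query} returns a closest point of the hyperplane in a known norm $\|\cdot\|_{N_1}$, whose dual norm is $\|\cdot\|_{N_1}^*$. By \citet[Lemma 11]{otto}, the counterfactuals of $\bx$ are the points
\begin{equation}\label{eq:cf}
\bx_{CF}=\bx-\frac{s(\bx)}{\|\ba\|_{N_1}^*}\,\bv,\qquad\text{where }\|\bv\|_{N_1}=1\text{ and }\ba^\top\bv=\|\ba\|_{N_1}^*.
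\end{equation}
We observe $n$ points $\bx^{(i)}$, $i\in I$, with their labels $q_i=\sgn s(\bx^{(i)})$. We also observe $m$ further points $\bx^{(j)}$, $j\in J$, with their labels $q_j$ and counterfactuals $\bx_{CF}^{(j)}$. We work under three assumptions:
\begin{enumerate}
\item[(A1)] The queried points are drawn independently from $\mu$.
\item[(A2)] All counterfactuals use the same vector $\bv$ in \eqref{eq:cf}, which does not depend on the queries.
\item[(A3)] Limits are taken along sequences of instances in which $b$ is fixed. The dimension, the norm, $\ba$, $m$ and $n$ may all vary. Constants may depend on $b$.
\end{enumerate}
Any non-degenerate Gaussian population reduces to (A1) by an affine change of coordinates, which replaces $N_1$ by another norm. Assumption (A2) only concerns ties. It holds automatically when the dual norm is differentiable at $\ba$, and hence for almost every $\ba$.

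\begin{definition}[Classification Regions; \citealp{otto}]
The uncertainty set $\cU$ consists of all $(\ba',b')$ such that $q_is'(\bx^{(i)})\ge0$ for all $i\in I$ and, for all $j\in J$,
\[
s'(\bx_{CF}^{(j)})=0\quad\text{and}\quad q_js'(\bx)\ge0\ \text{ whenever }\|\bx-\bx^{(j)}\|_{N_1}\le\|\bx_{CF}^{(j)}-\bx^{(j)}\|_{N_1}.
\]
The \textit{`Yes'} region is the set of points at which all candidates in $\cU$ have a non-negative score. The \textit{`No'} region is the set of points at which they all have a non-positive score.
\end{definition}

\begin{definition}[Coverage]
The undecided region $\cD$ is the set of points in neither classification region. The coverage is the random variable $1-\mu(\cD)$.
\end{definition}

A point $\bx$ off the hyperplane is undecided if and only if $s'(\bx)s(\bx)<0$ for some candidate in $\cU$. Additional queries can only shrink $\cD$. We compare $\cD$ with the slabs $\cT(w)=\{\bx\mid |s(\bx)|\le w\}$, $w\in[0,\infty]$.

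\begin{definition}[Limiting Half-width]
The undecided region has limiting half-width $w$ if the symmetric difference satisfies $\mu(\cD\,\triangle\,\cT(w))\to0$ in probability. In that case, the coverage converges in probability to $1-\Phi(b+w)+\Phi(b-w)$.
\end{definition}

Table~\ref{tab:results} lists our explicit results.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c||c|c|}\hline
Query type & $N_1$ & Weights & \#Queries & Result\\ \hline\hline
Factual & -- & any & $\Theta(p^{3/2})$ & Theorem~\ref{thm:factual}\\ \hline
CF & $\ell_\infty$ & uniformly random & $p-\Theta(p^{2/3})$ & Theorem~\ref{thm:linf}\\ \hline
CF & $\ell_1$ & uniformly random & $p-\Theta(\log p/\log\log p)$ & Theorem~\ref{thm:l1}\\ \hline
Robust CF & any & $d$ non-zero entries & $O((d+\rho^{-2})\log p)$ & Theorem~\ref{thm:robust}\\ \hline
\end{tabular}
\caption{Number of random queries at which the coverage reaches a fixed level in $(0,1)$. In the last row, the robustness set is an $\ell_\infty$-ball of radius $\rho$.}
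\label{tab:results}
\end{table}

\section{Factual Queries}
We start with labels only, which serves as a benchmark for the value of an explanation.

\begin{theorem}\label{thm:factual}
Let $m=0$, $p\to\infty$ and $n/p^{3/2}\to\nu\in(0,\infty)$. Then the undecided region has limiting half-width
\[
w=\frac{\pi\,e^{b^2/2}}{\sqrt3\,\nu}.
\]
\end{theorem}

Thus, for almost every applicant, the distance to the hyperplane alone determines whether the decision is implied by the answers. The coverage tends to zero for $n=o(p^{3/2})$, although an accurate surrogate can be trained as soon as $n/p\to\infty$. For $b=0$ and large $\nu$, the undecided mass $2\Phi(w)-1$ is approximately $\sqrt{2\pi/3}/\nu$. Since $(n+1)\E\mu(\cD)$ is the expected number of non-redundant constraints among $n+1$ labels, this agrees with the facet count of \citet{kabluchko}. Theorem~\ref{thm:factual} describes the whole transition that precedes this tail.

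\section{Counterfactual Queries}
We first derive a formula for arbitrary norms. Then we give limit laws for the two standard polyhedral norms.

\subsection{Arbitrary Norms}
For $m\ge1$, the direction $\bv$ confines the weight vector to a face of a dual norm ball,
\[
\cF=\{\ba'\mid \ba'^\top\bv=\|\ba'\|_{N_1}^*=\|\ba\|_{N_1}^*\}.
\]
For $m=0$, we put $\cF=\{\ba'\mid\ba^\top\ba'=1\}$, which only fixes the scale. In both cases, let
\begin{equation}\label{eq:V}
\cV=\{(\ba',b')\in\cF\times\R\mid s'(\bx^{(j)})=s(\bx^{(j)})\ \ \forall j\in J,\quad q_is'(\bx^{(i)})\ge0\ \ \forall i\in I\}.
\end{equation}
The next lemma puts the optimality conditions of \citet[Corollary 9]{otto} in the form that we need.

\begin{lemma}\label{lem:cone}
Let $m+n\ge1$. Almost surely, $\cV\subseteq\cU$. If $m\ge1$, or if $\cV$ is bounded, then $\cU$ consists of the non-negative multiples of the elements of $\cV$.
\end{lemma}

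We charge each candidate the expected squared violation of the constraints in \eqref{eq:V}. With $\bx\sim\mu$, this is
\begin{equation}\label{eq:L}
L(\ba',b')=m\,\E\big[(s'(\bx)-s(\bx))^2\big]+n\,\E\big[s'(\bx)^2\,\mathbf 1\{s'(\bx)s(\bx)<0\}\big].
\end{equation}
Let $\bg$ be a standard Gaussian vector in the subspace $\ba^\perp$. For $\lambda>0$, define
\begin{equation}\label{eq:W}
Z_\lambda=\sup_{(\ba',b')\in\cF\times\R}\Big\{(\bg^\top\ba')_+^2-\lambda L(\ba',b')\Big\},\qquad W_\lambda=\sqrt{\operatorname{median}(Z_\lambda)}\in[0,\infty].
\end{equation}
Any median may be used. The number $W_\lambda$ is deterministic, and it is the value of $W_1$ at the query counts $\lambda m$ and $\lambda n$. The following theorem is our main result.

\begin{theorem}\label{thm:main}
Let $M=m$ if $m\ge1$, and $M=n^{2/3}$ if $m=0$. Consider any sequence of instances and any $\eps\in(0,\frac12]$ with $\eps^2M\to\infty$. Then, in probability,
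\[
\mu\big(\cD\setminus\cT(W_{1-\eps})\big)\to0\qquad\text{and}\qquad\mu\big(\cT(W_{1+\eps})\setminus\cD\big)\to0.
\]
In particular, $\mu(\cT(W_{1+\eps}))-o_P(1)\le\mu(\cD)\le\mu(\cT(W_{1-\eps}))+o_P(1)$.
\end{theorem}

Because the sequence is arbitrary, the convergence is uniform over dimensions, norms and weight vectors. The norm enters only through the face $\cF$. For a given $\bg$, the value $Z_\lambda$ can be found by bisection and convex optimization, since $Z_\lambda>\tau^2$ if and only if the concave function $\bg^\top\ba'-\sqrt{\tau^2+\lambda L}$ is positive somewhere on $\cF\times\R$.

Without factual queries, optimizing over $b'$ gives
\[
Z_\lambda=\max_{\ba'\in\cF}\big\{(\bg^\top\ba')_+^2-\lambda m\|\ba'-\ba\|^2\big\}.
\]
Theorem~\ref{thm:main} then locates the entire coverage curve up to a shift of slightly more than $\sqrt m$ queries. For a differentiable norm, $\cF=\{\ba\}$ and $W_\lambda=0$, in line with \citet[Theorem 8]{otto}.

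The formula also compares the two query types. A small tilt of the hyperplane by an angle $r$ costs about $r^2$ per counterfactual, but only a constant times $r^3$ per label, because a label detects the tilt only if its point is close to the hyperplane.

\subsection{Polyhedral Norms}
For every norm, $p$ random counterfactuals almost surely determine the classifier. Indeed, by Lemma~\ref{lem:cone}, $\ba'-\ba$ is then orthogonal to $\bv$ and to $p-1$ generic differences of queried points. We therefore write
\[
k=p-m
\]
for the number of missing counterfactuals. To model typical weights, we draw $\ba$ uniformly from the unit sphere, independently of the queries.

\begin{theorem}\label{thm:linf}
Let $N_1=\ell_\infty$, let $\ba$ be uniformly random, and let $m\to\infty$ with $m<p$. If
\[
\frac{\pi}{\sqrt3}\cdot\frac{k^{3/2}}{p+e^{-b^2/2}\,n}\to w\in(0,\infty),
\]
then the undecided region has limiting half-width $w$.
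\end{theorem}

Compared with Theorem~\ref{thm:factual}, each counterfactual removes one dimension. In addition, an $\ell_\infty$-counterfactual reveals the signs of the weights, and these are worth $e^{b^2/2}p$ labels. For $n=0$, the coverage tends to zero if $k/p^{2/3}\to\infty$ and to one if $k/p^{2/3}\to0$. In particular, $0.99p$ counterfactuals imply the decision for almost nobody.

Under the $\ell_1$-distance, the transition takes place within the $\sqrt m$ queries that Theorem~\ref{thm:main} does not resolve. A separate argument gives its exact location.

\begin{theorem}\label{thm:l1}
Let $N_1=\ell_1$, let $\ba$ be uniformly random, and let $n=0$ and $p\to\infty$. If
\[
\frac{k\log k}{\log p}\to w^2\quad\text{with } w\in(0,\infty),
\]
then the undecided region has limiting half-width $w$.
\end{theorem}

The difference between the norms comes from the position of $\ba$ within its face. For $\ell_\infty$, the face is a simplex, and each of the many weights near zero puts $\ba$ close to a facet. For $\ell_1$, the face is a cube, and only the few weights of nearly maximal magnitude do so.

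\begin{example}
Let $b=0$. Half of the population is covered when $w=\Phi^{-1}(3/4)\approx0.674$. Asymptotically, this takes $2.69\,p^{3/2}$ factual queries, or $p-0.517\,p^{2/3}$ counterfactuals under $\ell_\infty$, or $p-0.455\log p/\log\log p$ counterfactuals under $\ell_1$.
\end{example}

\section{Robust Counterfactual Queries}
A robust counterfactual of $\bx$ is an $N_1$-closest point $\bx_{RCF}$ such that the whole $N_2$-ball of a known radius $\rho$ around it lies in the opposite closed half-space \citep{maragno,otto}. The uncertainty set now consists of all classifiers for which the observed labels are correct and the observed robust counterfactuals are optimal. The regions are defined from this set as before.

The extraction procedure of \citet{otto} uses more queries for robust counterfactuals than for ordinary ones, which suggests that robustness protects the model. For coverage, the opposite can happen.

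\begin{theorem}\label{thm:robust}
Let $n=0$ and $p\to\infty$.
\begin{enumerate}[(i)]
\item Let $N_1$ be arbitrary, let $N_2=\ell_\infty$, and let $\ba$ have at most $d$ non-zero entries. There is a constant $C$, depending only on $b$, such that the following holds with probability tending to one. The labels and robust counterfactuals of $m\ge C(d+\rho^{-2})\log p$ points determine $(\ba,b)$ among all linear classifiers, up to a positive factor. In particular, the coverage equals one.
\item Let $N_1=\ell_1$, and let the largest entry of $(|a_1|,\dots,|a_p|)$ exceed all others by a fixed $\eta>0$. Then the coverage after $m\le p-1$ ordinary counterfactuals tends to zero in probability.
\end{enumerate}
\end{theorem}

\begin{example}
Let $N_1=\ell_1$, $N_2=\ell_\infty$ and $\ba=\frac15(4,3,0,\dots,0)$, and fix any $\rho>0$. Then $O(\log p)$ robust counterfactuals imply the decision for everybody, whereas $p-1$ ordinary counterfactuals imply it for almost nobody.
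\end{example}

The reason is that robust counterfactuals of the two classes lie on two parallel hyperplanes whose distance is proportional to $\|\ba\|_1$. This exposes the sparsity of the model, after which a standard compressed sensing argument applies \citep{rudelson}.

\begin{remark}
An observer who is told in advance that the model is sparse could apply compressed sensing to ordinary counterfactuals as well. In Theorem~\ref{thm:robust}(i), the observer is told nothing, and the answers themselves exclude every other linear classifier.
\end{remark}

\section{Conclusion}
We determined how much of a Gaussian population lies in the classification regions of a linear model after random queries. One variational problem over a face of the dual ball governs the answer for all norms. For typical weights, both standard polyhedral norms leave almost every decision open until shortly before the model is determined, and the $\ell_1$-distance does so much longer than the $\ell_\infty$-distance. Robust counterfactuals can remove this protection for sparse models.

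The results have several limitations. They are asymptotic and use Gaussian data and exact counterfactuals. Theorem~\ref{thm:main} does not cover a bounded positive number of counterfactuals. Moreover, coverage measures which decisions can be deduced with certainty, so low coverage does not prevent accurate guessing. It remains open whether Theorem~\ref{thm:main} extends to other populations, and whether it has an analogue for robust counterfactuals, whose uncertainty set need not be convex.

\newpage
\appendix

\section{Proofs}
We write w.h.p.\ for ``with probability tending to one''. The letters $c$ and $C$ denote positive constants that may change from line to line.

\subsection{Gaussian Comparison}
Let $G\in\R^{d_2\times d_1}$, $\bg\in\R^{d_1}$ and $\bh\in\R^{d_2}$ have independent standard normal entries. Gordon's inequality \citep[Theorem 3]{thrampoulidis} states that, for compact sets $A\subset\R^{d_1}$ and $B\subset\R^{d_2}$, a continuous function $f$, and $\alpha\in\R$,
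\begin{multline}\label{eq:gordon}
\Prob\Big(\min_{\bz\in A}\max_{\bu\in B}\ \bu^\top G\bz+f(\bz,\bu)<\alpha\Big)\\
\le2\,\Prob\Big(\min_{\bz\in A}\max_{\bu\in B}\ \|\bz\|\bh^\top\bu+\|\bu\|\bg^\top\bz+f(\bz,\bu)\le\alpha\Big).
\end{multline}
Either variable may carry additional coordinates $\by$ that appear only in $f$. To see this, apply \eqref{eq:gordon} to the vectors $(\bz,\iota\by)$ or $(\bu,\iota\by)$ and let $\iota\downarrow0$. We use the following standard consequence.

\begin{lemma}\label{lem:gordon}
Let $S\subseteq\R^{d_1}\times\R^{d_2}$ be closed, and put $\Psi(\bz,\by)=\bg^\top\bz-\big\|\,\|\bz\|\bh-\by\big\|$.
\begin{enumerate}[(i)]
\item $\Prob\big(\exists(\bz,\by)\in S: G\bz=\by\big)\le2\,\Prob\big(\exists(\bz,\by)\in S:\Psi(\bz,\by)\ge0\big)$.
\item If $S$ is convex, then $\Prob\big(\nexists(\bz,\by)\in S: G\bz=\by\big)\le2\,\Prob\big(\nexists(\bz,\by)\in S:\Psi(\bz,\by)>0\big)$.
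\end{enumerate}
\end{lemma}

\begin{proof}
By intersecting $S$ with increasing balls, we may assume that it is compact and non-empty. For (i), apply \eqref{eq:gordon} to $\min_S\max_{\|\bu\|=1}\bu^\top(G\bz-\by)=\min_S\|G\bz-\by\|$. After replacing $\bg$ by $-\bg$, the problem on the right has the value $-\max_S\Psi$. Now let $\alpha\downarrow0$.

For (ii), the compact convex set $\{G\bz-\by\mid(\bz,\by)\in S\}$ misses the origin if and only if $\min_{\|\bu\|=1}\max_S\bu^\top(G\bz-\by)<0$. Apply \eqref{eq:gordon} to $G^\top$ with $\alpha=0$. The problem on the right is $\min_{\|\bu\|=1}\max_S\{\bg^\top\bz+\bu^\top(\|\bz\|\bh-\by)\}$, whose value is at least $\max_S\Psi$.
\end{proof}

\subsection{Arbitrary Norms}
\begin{proof}[Proof of Lemma~\ref{lem:cone}]
Almost surely, no queried point lies on the hyperplane. Let $m\ge1$. By \eqref{eq:cf}, the two conditions for $j\in J$ read
\[
s'(\bx^{(j)})=s(\bx^{(j)})\frac{\ba'^\top\bv}{\|\ba\|_{N_1}^*}\qquad\text{and}\qquad q_js'(\bx^{(j)})\ge|s(\bx^{(j)})|\frac{\|\ba'\|_{N_1}^*}{\|\ba\|_{N_1}^*}.
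\]
Given the first, the second is equivalent to $\ba'^\top\bv=\|\ba'\|_{N_1}^*$. If $\ba'=\bm0$, the first condition gives $b'=0$. Otherwise, we rescale to $\|\ba'\|_{N_1}^*=\|\ba\|_{N_1}^*$ and obtain exactly \eqref{eq:V}.

Let $m=0$. The inclusion $\cV\subseteq\cU$ is clear. Suppose that $\cV$ is bounded, take $(\ba',b')\in\cU$, and put $\alpha=\ba^\top\ba'$. If $\alpha>0$, then $(\ba',b')/\alpha\in\cV$. If $\alpha\le0$, then $(\ba',b')-\alpha(\ba,b)$ lies in the convex cone $\cU$ and its weight vector is orthogonal to $\ba$. It is therefore a recession direction of $\cV$, and so it vanishes. Any observed label excludes $\alpha<0$, which leaves $(\ba',b')=(\bm0,0)$.
\end{proof}

We now introduce the coordinates used in the remaining proofs. A point $\bx^{(i)}\sim\mu$ splits into its score $t_i\sim N(-b,1)$ and its projection $\bg^{(i)}$ onto $\ba^\perp$, which is an independent standard Gaussian vector in $\ba^\perp$. We write a candidate as
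\[
\ba'=(1+\gamma)\ba+\bz,\qquad b'=(1+\gamma)b+\beta,\qquad\bz\in\ba^\perp,
\]
and put $\omega=(\bz,\gamma,\beta)$ and $r=\|\bz\|$. Then $\bg^\top\ba'=\bg^\top\bz$ and
\begin{equation}\label{eq:score}
s'(\bx^{(i)})=(1+\gamma)t_i+\bz^\top\bg^{(i)}-\beta.
\end{equation}
The set $\cF\times\R$ becomes a closed convex set $\Omega$, and we regard $\cV$ as a convex subset of $\Omega$. Both contain $0$, the true classifier. Let $\Omega_R=\{\omega\in\Omega\mid\|\omega\|\le R\}$.

For $\theta\in\R^2$, define
\[
f_\theta(t,h)=\big(-\sgn(t)(t+\theta_1h-\theta_2)\big)_+^2,\qquad\psi(\theta)=\E f_\theta(t,h),
\]
where $t\sim N(-b,1)$ and $h\sim N(0,1)$ are independent. For $\gamma>-1$ and $\theta=(r,\beta)/(1+\gamma)$, we have
\begin{equation}\label{eq:Lcoord}
L(\omega)=m\big(r^2+\gamma^2+(\beta+b\gamma)^2\big)+n(1+\gamma)^2\psi(\theta).
\end{equation}
With further independent standard normal variables $h_i$ and $h_j$, this is the expectation of
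\[
\hat L(\omega)=\sum_{j\in J}(\gamma t_j+rh_j-\beta)^2+(1+\gamma)^2\sum_{i\in I}f_\theta(t_i,h_i).
\]

\begin{lemma}\label{lem:loss}
Let $\kappa=2/(3\pi)$.
\begin{enumerate}[(i)]
\item As $r\downarrow0$, both $\psi(r,0)$ and $\min_\beta\psi(r,\beta)$ equal $\kappa e^{-b^2/2}r^3+O(r^4)$.
\item The function $\sqrt L$ is convex, and $L(\alpha\omega)\le\alpha^2L(\omega)$ for all $\omega\in\Omega$ and $\alpha\in[0,1]$.
\item On $\Omega_{1/2}$, we have $1+L(\omega)\ge cM\|\omega\|^2$.
\item We have $\sup_{\Omega_{1/2}}|\hat L-L|/(1+L)=O_P(M^{-1/2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $u=\theta_1h-\theta_2$. Integrating over $t$ first gives
\[
\psi(\theta)=\E\int_0^{|u|}(|u|-y)^2\varphi\big(b-\sgn(u)y\big)\,dy=\frac{\varphi(b)}3\E|u|^3+O(\|\theta\|^4).
\]
The integral is at least $c\min\{|u|,1\}^3$. For $0<\|\theta\|\le1$, this is at least $c\|\theta\|^3\min\{|u|/\|\theta\|,1\}^3$. The expectation of the last factor is a positive continuous function of $\theta/\|\theta\|$, and hence
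\begin{equation}\label{eq:psilower}
\psi(\theta)\ge c\|\theta\|^3\qquad\text{for }\|\theta\|\le1.
\end{equation}

(i) The value at $\beta=0$ follows from $\E|h|^3=2\sqrt{2/\pi}$. Since $\E|h\pm1|^3>\E|h|^3$, we have $\psi(r,\pm r)>\psi(r,0)$ for small $r$. By convexity, the minimum is attained with $|\beta|\le r$. It remains to use $\E|rh-\beta|^3\ge\E|rh|^3$.

(ii) By \eqref{eq:L}, $\sqrt L$ is a weighted $L_2$-norm of $|s'-s|$ and $(-\sgn(s)s')_+$. Both are non-negative, convex in $\omega$, and zero at $\omega=0$.

(iii) If $m\ge1$, the quadratic form in \eqref{eq:Lcoord} is positive definite. If $m=0$, then $\gamma=0$, and \eqref{eq:psilower} gives $1+L\ge L^{2/3}\ge cn^{2/3}\|\omega\|^2$.

(iv) The sum over $J$ is a quadratic form in $(r,\gamma,\beta)$ whose coefficients deviate from their means by $O_P(\sqrt m)$. By (iii), it satisfies the claimed bound.

For the sum over $I$, we use the following maximal inequality \citep[Example 19.7 and Corollary 19.35]{vaart}. If $f_0=0$ and $\theta\mapsto f_\theta(t,h)$ is Lipschitz with constant $\dot f(t,h)$ on the disc $\|\theta\|\le\varrho$, then
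\[
\E\sup_{\|\theta\|\le\varrho}\Big|\sum_{i\in I}f_\theta(t_i,h_i)-n\psi(\theta)\Big|\le C\sqrt n\,\varrho\,(\E\dot f^2)^{1/2}.
\]
Here we can take $\dot f=2\varrho(1+h^2)\mathbf 1\{|t|\le\varrho\sqrt{1+h^2}\}$, so the right-hand side is at most $C\sqrt n\varrho^{5/2}$. On $\Omega_{1/2}$, we have $\|\theta\|\le1$ and $\frac12\le1+\gamma\le\frac32$. If $\varrho/2<\|\theta\|\le\varrho$, then (iii) and \eqref{eq:psilower} give $1+L\ge c(M+n\varrho)\varrho^2$. The expected supremum of the relative error is therefore at most
\[
C\sum_{\varrho\in\{1,\frac12,\frac14,\dots\}}\frac{\sqrt{n\varrho}}{M+n\varrho}\le\frac C{\sqrt M},
\]
since the terms decay geometrically on both sides of $n\varrho=M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $R=M^{-1/4}$, so that $R\to0$. By Lemma~\ref{lem:loss}(iii),
\begin{equation}\label{eq:sphere}
\eps L(\omega)\ge\eps(c\sqrt M-1)\to\infty\qquad\text{for }\omega\in\Omega\text{ with }\|\omega\|=R.
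\end{equation}
Let $\bx^{(0)}\sim\mu$ be a fresh point, with score $t_0$ and projection $\bg^{(0)}$.

\emph{Step 1: reduction to Lemma~\ref{lem:gordon}.} Condition on all scores, and let $G$ have the rows $\bg^{(l)}$, $l\in I\cup J\cup\{0\}$, in an orthonormal basis of $\ba^\perp$. For a compact set $B\subseteq\Omega_R$ and $\tau'\in\R\cup\{-\infty\}$, let $S$ be the set of pairs $(\bz,\by)$ for which some $(\bz,\gamma,\beta)\in B$ satisfies
\[
y_j=\beta-\gamma t_j\ \ \forall j\in J,\qquad q_i\big((1+\gamma)t_i+y_i-\beta\big)\ge0\ \ \forall i\in I,\qquad y_0\ge\tau'.
\]
This set is closed, and it is convex if $B$ is. By \eqref{eq:score}, the equation $G\bz=\by$ has a solution in $S$ if and only if some $\omega\in\cV\cap B$ has $\bz^\top\bg^{(0)}\ge\tau'$. For a given $\omega$, the minimum of $\|r\bh-\by\|^2$ over the admissible $\by$ is $\hat L(\omega)+(\tau'-rh_0)_+^2$. Put
\[
\Xi(\omega)=(\bg^\top\bz)_+^2-\hat L(\omega)-(\tau'-rh_0)_+^2.
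\]
Averaging Lemma~\ref{lem:gordon} over the scores gives two implications.
\begin{enumerate}[(a)]
\item If w.h.p.\ $\Xi<0$ on $B$, then w.h.p.\ no $\omega\in\cV\cap B$ has $\bz^\top\bg^{(0)}\ge\tau'$.
\item If w.h.p.\ $\Xi>0$ somewhere on $\Omega_R$, then w.h.p.\ some $\omega\in\cV\cap\Omega_R$ has $\bz^\top\bg^{(0)}\ge\tau'$.
\end{enumerate}
By symmetry, the same conclusions hold for $-\bg^{(0)}$. For fixed $\tau'>0$, we have $(\tau'-rh_0)_+^2=\tau'^2+o_P(1)$ uniformly on $\Omega_R$.

\emph{Step 2: concentration.} For fixed $\tau>0$ and $\lambda\in[\frac12,\frac32]$, let
\[
\Gamma_\lambda(\bg)=\max_{\omega\in\Omega_R}\frac{\bg^\top\bz}{\sqrt{\tau^2+\lambda L(\omega)}}.
\]
By Lemma~\ref{lem:loss}(iii), $\Gamma_\lambda$ is Lipschitz with constant $O(M^{-1/2})=o(\eps)$. By Gaussian concentration, it lies within $o_P(\eps)$ of its median. Also, Lemma~\ref{lem:loss}(iv) gives $\hat L=L+o_P(\eps)(1+L)$ uniformly on $\Omega_R$.

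\emph{Step 3: points outside the larger slab are decided.} Passing to subsequences, we may assume that $W_{1-\eps}\to w\in[0,\infty]$. The case $w=\infty$ is trivial. Otherwise, fix $w<\tau<\tau'<\tau''$. Eventually $\Prob(Z_{1-\eps}\le\tau^2)\ge\frac12$, and on this event $\Gamma_{1-\eps}\le1$. By Step 2, $\Gamma_{1-\eps}\le1+o_P(\eps)$. Hence, w.h.p.\ and uniformly on $\Omega_R$,
\begin{equation}\label{eq:upper}
(\bg^\top\bz)_+^2-\hat L\le\tau^2-\eps L+o_P(\eps)(1+L)\le\tau^2+o_P(1)-\tfrac12\eps L.
\end{equation}
First take $B=\{\omega\in\Omega\mid\|\omega\|=R\}$ and $-\infty$ in place of $\tau'$. By \eqref{eq:sphere}, \eqref{eq:upper} and (a), w.h.p.\ $\cV$ misses $B$. Since $\cV$ is convex and contains $0$, this implies $\cV\subseteq\Omega_R$, so $\cV$ generates $\cU$ by Lemma~\ref{lem:cone}.

Next take $B=\Omega_R$. By \eqref{eq:upper} and (a), w.h.p.\ $|\bz^\top\bg^{(0)}|<\tau'$ on all of $\cV$. If in addition $|t_0|>\tau''$, then every candidate in $\cV$ satisfies
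\[
\sgn(t_0)s'(\bx^{(0)})\ge(1-R)\tau''-\tau'-R>0
\]
for small $R$. Thus $\E\mu(\cD\setminus\cT(\tau''))\to0$. Since $\tau''>w$ is arbitrary and $\mu(\cT(\cdot))$ is continuous, the first claim follows.

\emph{Step 4: points inside the smaller slab are undecided.} We may assume that $W_{1+\eps}\to w\in(0,\infty]$, and we fix $0<\tau''<\tau'<\tau<w$. Eventually, with probability at least $\frac12$, some $\omega\in\Omega$ satisfies
\[
(\bg^\top\bz)_+^2>\tau^2+(1+\eps)L(\omega).
\]
We claim that $\Gamma_{1+\eps/2}\ge1$ on this event. This is clear if $\omega\in\Omega_R$. Otherwise, scale $\omega$ down to norm $R$. By Lemma~\ref{lem:loss}(ii), the scaled point still satisfies $(\bg^\top\bz)_+^2>(1+\eps)L$. By \eqref{eq:sphere}, the right-hand side eventually exceeds $\tau^2+(1+\eps/2)L$, which proves the claim.

By Step 2, $\Gamma_{1+\eps/2}\ge1-o_P(\eps)$. At a maximizer, we therefore have w.h.p.
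\[
(\bg^\top\bz)_+^2-\hat L\ge\tau^2+\tfrac12\eps L-o_P(\eps)(1+L)\ge\tau^2-o_P(1).
\]
By (b), w.h.p.\ some $\omega\in\cV\cap\Omega_R$ satisfies $-\sgn(t_0)\bz^\top\bg^{(0)}\ge\tau'$. If $|t_0|\le\tau''$, this candidate has
\[
\sgn(t_0)s'(\bx^{(0)})\le(1+R)\tau''-\tau'+R<0
\]
for small $R$. Thus $\E\mu(\cT(\tau'')\setminus\cD)\to0$ for every $\tau''<w$, which proves the second claim.
\end{proof}

\subsection{Factuals}
We use two facts to evaluate $Z_\lambda$. First, for $k,\bar n>0$,
\begin{equation}\label{eq:cubic}
\max_{r\ge0}\ \big(kr^2-\kappa\bar nr^3\big)=\frac{\pi^2k^3}{3\bar n^2},\qquad\text{attained at }r_*=\frac{\pi k}{\bar n}.
\end{equation}
Second, if the objective in \eqref{eq:W} is negative at all $\omega\in\Omega$ with $r=r_0>0$, then it is negative whenever $r\ge r_0$. This follows from Lemma~\ref{lem:loss}(ii) by scaling, and we refer to it as \emph{localization}.

\begin{proof}[Proof of Theorem~\ref{thm:factual}]
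Let $\eps=M^{-1/4}$, $\lambda=1\pm\eps$ and $\bar n=e^{-b^2/2}n$. Here $\gamma=0$, while $\bz\in\ba^\perp$ and $\beta$ are free. Hence
\[
Z_\lambda=\sup_{r\ge0}\Big\{\|\bg\|^2r^2-\lambda n\min_\beta\psi(r,\beta)\Big\}.
\]
Fix a large constant $A$. By Lemma~\ref{lem:loss}(i), the expression in braces equals $pr^2-\kappa\bar nr^3+o_P(1)$ uniformly for $r\le A/\sqrt p$. It is w.h.p.\ negative at $r=A/\sqrt p$. Localization and \eqref{eq:cubic} give $Z_\lambda\to w^2$ in probability. Thus $W_{1\pm\eps}\to w$, and Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Polyhedral Norms}
We write $\ba=\bxi/\|\bxi\|$ with $\bxi\sim\mu$, and $\sigma_i=\sgn(\xi_i)$.

\begin{proof}[Proof of Theorem~\ref{thm:linf}]
Put $\bar n=p+e^{-b^2/2}n$. By assumption, $\bar n$ is of order $k^{3/2}$. Hence $p$ and $n$ are $O(k^{3/2})$, and $\sqrt p\log p=o(k)$. Let $\eps=m^{-1/2}\log m$ and $\lambda=1\pm\eps$, so that $\eps m=o(k)$. We show that $Z_\lambda\to w^2$ in probability, jointly over $\ba$ and $\bg$. The medians given $\ba$ then converge to $w^2$ in probability, and the result follows by applying Theorem~\ref{thm:main} along almost surely convergent subsequences.

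Here $\bv=\bsigma$. The face $\cF$ is the part of the orthant $\mathcal O=\{\by\mid\sigma_iy_i\ge0\ \forall i\}$ on which $\bsigma^\top\ba'=\|\ba\|_1$. Since $\|\ba\|_1=(\sqrt{2/\pi}+o_P(1))\sqrt p$, w.h.p.\ every $\omega\in\Omega$ satisfies
\begin{equation}\label{eq:gamma}
\gamma=-\bsigma^\top\bz/\|\ba\|_1\qquad\text{and}\qquad|\gamma|\le2r.
\end{equation}
Realize $\bg$ as the projection onto $\ba^\perp$ of an independent vector $\tilde{\bg}\sim\mu$, and let
\[
Q(r)=\dist(\bxi+r\tilde{\bg},\mathcal O)^2=\sum_{i=1}^p\big(-r\sigma_i\tilde g_i-|\xi_i|\big)_+^2.
\]
Each summand has mean $\kappa r^3+O(r^4)$, by Lemma~\ref{lem:loss}(i) with $b=0$. Its second moment is $O(r^5)$, because it is at most $r^2\tilde g_i^2\mathbf 1\{|\xi_i|\le r|\tilde g_i|\}$. Both $Q(r)$ and $Q(r)/r^2$ are non-decreasing. Fix a large constant $A$. Chebyshev's inequality on a finite grid, and Markov's inequality at the right endpoint, show that uniformly for $0<r\le2A/\sqrt k$,
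\begin{equation}\label{eq:Q}
Q(r)=\kappa pr^3+o_P(1)\qquad\text{and}\qquad Q(r)/r^2=o_P(p).
\end{equation}
In this range, $pr^3$ and $nr^3$ are bounded and $\sqrt p\,r^2\to0$.

\emph{Upper bound.} Let $\omega\in\Omega$ with $0<r\le A/\sqrt k$. Put $\bar r=r/(1+\gamma)$ and $\by=\|\bxi\|\bz/(1+\gamma)$. Then $\bxi+\by\in\mathcal O$, and so
\[
Q(\bar r)\le\|\bar r\tilde{\bg}-\by\|^2=\bar r^2\Big(\|\tilde{\bg}\|^2+\|\bxi\|^2-2\|\bxi\|\,\frac{\bg^\top\bz}r\Big).
\]
Both $\|\tilde{\bg}\|^2$ and $\|\bxi\|^2$ are $p+O_P(\sqrt p)$. Solving for $\bg^\top\bz$ and using \eqref{eq:gamma} and \eqref{eq:Q}, we find
\[
(\bg^\top\bz)_+^2\le r^2\Big(p-(1+o_P(1))\frac{Q(\bar r)}{\bar r^2}+O_P(\sqrt p)\Big)=pr^2-\kappa pr^3+o_P(1).
\]
By \eqref{eq:Lcoord} and Lemma~\ref{lem:loss}(i), we also have $\lambda L\ge mr^2+\kappa e^{-b^2/2}nr^3-o_P(1)$ for every $\beta$. The objective in \eqref{eq:W} is therefore at most $kr^2-\kappa\bar nr^3+o_P(1)$, uniformly. For large $A$, this is w.h.p.\ negative at $r=A/\sqrt k$. Localization and \eqref{eq:cubic} give $Z_\lambda\le w^2+o_P(1)$.

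\emph{Lower bound.} The radius $r_*$ in \eqref{eq:cubic} is of order $k^{-1/2}$. Let $\bxi+r_*\tilde{\bg}+\bu$ be the projection of $\bxi+r_*\tilde{\bg}$ onto $\mathcal O$. Then $\|\bu\|^2=Q(r_*)$, and $|u_i|\le r_*|\tilde g_i|\mathbf 1\{|\xi_i|\le r_*|\tilde g_i|\}$. Taking expectations shows that $\|\bu\|_1$ and $|\bxi^\top\bu|$ are $O_P(pr_*^2)$. Choose $\beta=0$ and
\[
\ba'=\alpha\,\frac{\bxi+r_*\tilde{\bg}+\bu}{\|\bxi\|}\in\cF,\qquad\text{where }\alpha=\frac{\|\bxi\|_1}{\|\bxi+r_*\tilde{\bg}+\bu\|_1}=1+o_P(1).
\]
Then $\bz=\alpha(r_*\bg+\bu_\perp)/\|\bxi\|$, where $\bu_\perp$ is the projection of $\bu$ onto $\ba^\perp$. By \eqref{eq:Q}, $\|\bu\|=o_P(r_*\sqrt p)$. Hence $r=(1+o_P(1))r_*$, and w.h.p.\ $\bg^\top\bz>0$. The distance from $\bg$ to the line spanned by $\bz$ is at most $\|\bu\|/r_*$, so
\[
(\bg^\top\bz)^2\ge r^2\big(\|\bg\|^2-Q(r_*)/r_*^2\big)=pr^2-\kappa pr_*^3+o_P(1).
\]
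Next, $\bsigma^\top\bg=O_P(\sqrt p)$ and $|\bsigma^\top\bu_\perp|\le\|\bu\|_1+\sqrt p\,|\ba^\top\bu|=O_P(pr_*^2)$. By \eqref{eq:gamma}, $\gamma=O_P(r_*/\sqrt p+r_*^2)$, and thus $m\gamma^2=O_P(r_*^2+pr_*^4)=o_P(1)$. It follows that $\lambda L=mr^2+\kappa e^{-b^2/2}nr_*^3+o_P(1)$. Therefore
\[
Z_\lambda\ge kr^2-\kappa\bar nr_*^3+o_P(1)=w^2+o_P(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:l1}]
The assumption implies $k\to\infty$ and $k=O(\log p)$. Let $\Lambda=\|\bxi\|_\infty$ be attained at the index $i^*$. Then $\cF=\{\ba'\mid a'_{i^*}=a_{i^*},\ \|\ba'\|_\infty\le\|\ba\|_\infty\}$.

\emph{Step 1: reduction to dimension $k$.} Let $\bar{\bx}$ be the mean of the queried points. By \eqref{eq:V}, the candidates in $\cV$ have the scores
\begin{equation}\label{eq:section}
s'(\bx)=s(\bx)+\bdelta^\top(\bx-\bar{\bx}),\qquad\bdelta\in\mathcal E,\quad\|\ba+\bdelta\|_\infty\le\|\ba\|_\infty,
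\end{equation}
where $\mathcal E=\{\bdelta\mid\delta_{i^*}=0,\ \bdelta^\top(\bx^{(j)}-\bar{\bx})=0\ \forall j\in J\}$. Given $\ba$, this is a uniformly random $k$-dimensional subspace of $\{\delta_{i^*}=0\}$. It is independent of $\bar{\bx}$, which is centered Gaussian with covariance $m^{-1}$ times the identity. We may therefore take $\mathcal E$ to be the range of a $p\times k$ matrix $H$ whose row $i^*$ is zero and whose other entries are independent standard normal variables. With $\bdelta=H\bu/\|\bxi\|$, the constraint in \eqref{eq:section} becomes
\[
\bu\in\mathcal P=\{\bu\in\R^k\mid|\xi_i+(H\bu)_i|\le\Lambda\ \ \forall i\ne i^*\}.
\]
For a fresh point $\bx^{(0)}$, put $\bm\zeta=H^\top(\bx^{(0)}-\bar{\bx})/\|\bxi\|$. The point is undecided if and only if
\[
\sup_{\bu\in\mathcal P}\big(-\sgn(t_0)\,\bu^\top\bm\zeta\big)>|t_0|.
\]
Given $\bxi$ and $H$, the vector $(t_0+b,\bm\zeta)$ is centered Gaussian. Its covariance matrix differs from the identity by $O_P(k/\sqrt p)$ in Frobenius norm, so its law is within $o_P(1)$ of the standard Gaussian law in total variation. We may thus assume that $\bm\zeta$ is standard Gaussian and independent of $t_0$, $\bxi$ and $H$. By the symmetry of $\bm\zeta$, it remains to show that $\sup_{\mathcal P}\bu^\top\bm\zeta\to w$ in probability.

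\emph{Step 2: counting violated constraints.} Define $\Lambda_0$ by $\Prob(|\xi_1|>\Lambda_0)=1/p$. Then $\Lambda_0^2\sim2\log p$ and $\Lambda=\Lambda_0+O_P(1/\Lambda_0)$. Fix $\alpha>0$ and put $r^2=\alpha\log k/\log p$. We have $r\to0$, $kr^2\to\alpha w^2$ and $r\Lambda_0\sim\sqrt{2\alpha\log k}\to\infty$. In particular, w.h.p.\ $|\Lambda-\Lambda_0|\le r$. Let $h_0,\dots,h_p$ and $\bg\in\R^k$ be independent and standard Gaussian. For each fixed $y\in\R$, the Gaussian tail asymptotics give
\begin{equation}\label{eq:count}
p\,\Prob\big(|\xi_1+rh_1|>\Lambda_0+yr\big)\sim\exp\Big(\frac{\Lambda_0^2}2-\frac{(\Lambda_0+yr)^2}{2(1+r^2)}\Big)=k^{\alpha+o(1)}.
\end{equation}
We apply Lemma~\ref{lem:gordon} conditionally on $\bxi$, with $\bu$ in the role of $\bz$. The squared distance from $(rh_i)_{i\ne i^*}$ to the box $\{\by\mid|\xi_i+y_i|\le\Lambda\ \forall i\ne i^*\}$ is
\[
Q=\sum_{i\ne i^*}\big(|\xi_i+rh_i|-\Lambda\big)_+^2.
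\]

\emph{Step 3: upper bound.} Let $\alpha>1$. By \eqref{eq:count}, the number of indices with $|\xi_i+rh_i|>\Lambda_0+2r$ is binomial with mean $k^{\alpha+o(1)}$, so w.h.p.\ it exceeds $2k+1$. W.h.p.\ each of them, except possibly $i^*$, contributes at least $r^2$ to $Q$. Hence w.h.p.\ $Q>r^2\|\bg\|^2$. By Lemma~\ref{lem:gordon}(i), w.h.p.\ $\mathcal P$ has no point of norm $r$. Since $\mathcal P$ is convex and contains $\bm0$, we obtain
\[
\sup_{\mathcal P}\bu^\top\bm\zeta\le r\|\bm\zeta\|=\sqrt\alpha\,w+o_P(1).
\]

\emph{Step 4: lower bound.} Let $\alpha<1$ and $0<\tau<\sqrt\alpha\,w$. W.h.p.\ $Q\le\sum_i(|\xi_i+rh_i|-\Lambda_0+r)_+^2$. Given that a summand is positive, its mean is $O(\Lambda_0^{-2})=o(r^2)$. By \eqref{eq:count}, the sum has mean at most $k^{\alpha+o(1)}r^2=o(1)$, and so $Q=o_P(1)$. For $\bu=r\bg/\|\bg\|$, we therefore have w.h.p.
\[
(\bg^\top\bu)^2=\alpha w^2+o_P(1)>Q+(\tau-rh_0)_+^2.
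\]
Apply Lemma~\ref{lem:gordon}(ii) with $\bm\zeta$ as an additional row and the additional constraint $y_0\ge\tau$. It shows that w.h.p.\ $\sup_{\mathcal P}\bu^\top\bm\zeta\ge\tau$. Letting $\alpha\to1$ in Steps 3 and 4 completes the proof.
\end{proof}

\subsection{Robust Counterfactuals}
\begin{proof}[Proof of Theorem~\ref{thm:robust}]
(i) By \citet[Lemma 20]{otto}, the distance to a robust counterfactual is
\[
\|\bx_{RCF}-\bx\|_{N_1}=\frac{|s(\bx)|+\rho\|\ba\|_1}{\|\ba\|_{N_1}^*}.
\]
Let $(\ba',b')$ be consistent with the answers and scaled to $\|\ba'\|_{N_1}^*=\|\ba\|_{N_1}^*$. Put $\bdelta=\ba'-\ba=\gamma\ba+\bz$ and $\Delta=\|\ba'\|_1-\|\ba\|_1$. Both classifiers give the same labels and distances, so
\begin{equation}\label{eq:rcf}
\bdelta^\top\bx^{(j)}-(b'-b)+q_j\rho\Delta=0\qquad\forall j\in J.
\end{equation}

We first show that $\bdelta$ is approximately sparse. Let $\bar{\bx}_+$ and $\bar{\bx}_-$ be the means of the queried points in the two classes. Averaging \eqref{eq:rcf} over each class gives $2\rho\Delta=-\bdelta^\top(\bar{\bx}_+-\bar{\bx}_-)$. Write $\bar{\bx}_+-\bar{\bx}_-=\bar t\ba+\bar{\bg}$ with $\bar{\bg}\in\ba^\perp$. W.h.p.\ both classes contain at least $cm$ points. Given the scores, the coordinates of $\bar{\bg}$ are then centered Gaussian with variance $O(1/m)$. Hence there is a constant $C_1$ such that w.h.p.
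\[
|\bar t|\le C_1\qquad\text{and}\qquad\|\bar{\bg}\|_\infty\le C_1\sqrt{\log p/m}\le\rho,
\]
where the last inequality holds if the constant in the theorem is at least $C_1^2$. This gives $\Delta\le C_1\|\bdelta\|/(2\rho)+\|\bdelta\|_1/2$. On the other hand, splitting $\bdelta$ according to the support of $\ba$ gives $\Delta\ge\|\bdelta\|_1-2\sqrt d\,\|\bdelta\|$. Together,
\begin{equation}\label{eq:sparse}
\|\bdelta\|_1\le K\|\bdelta\|,\qquad K=4\sqrt d+C_1/\rho.
\end{equation}

Now condition on the vector $\bm t$ of scores. Let $\Pi$ be an $(m-2)\times m$ matrix with orthonormal rows that are orthogonal to the all-ones vector and to the vector of labels. If $G$ has the rows $\bg^{(j)}$, then \eqref{eq:rcf} implies $\Pi G\bz=-\gamma\Pi\bm t$, and $\Pi G$ is a standard Gaussian matrix on $\ba^\perp$. This equation and \eqref{eq:sparse} are homogeneous in $\bdelta$. It therefore suffices to exclude solutions in
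\[
S=\{(\bz,-\gamma\Pi\bm t)\mid\bz\in\ba^\perp,\ \|\gamma\ba+\bz\|=1,\ \|\gamma\ba+\bz\|_1\le K\}.
\]
The quantity $\|\Pi\bm t\|^2$ is the within-class sum of squares of the scores, so w.h.p.\ it is at least $cm$. Moreover, $\bh^\top\Pi\bm t=O_P(\sqrt m)$. Hence w.h.p.\ $\|r\bh+\gamma\Pi\bm t\|\ge c\sqrt m$ whenever $r^2+\gamma^2=1$. At the same time, w.h.p.\ we have on all of $S$
\[
\bg^\top\bz=\bg^\top(\gamma\ba+\bz)\le K\|\bg\|_\infty\le2K\sqrt{\log p}.
\]
If the constant in the theorem is large enough, then $2K\sqrt{\log p}<c\sqrt m$. By Lemma~\ref{lem:gordon}(i), w.h.p.\ $S$ contains no solution. Thus $\bdelta=\bm0$ and $\Delta=0$, and \eqref{eq:rcf} gives $b'=b$.

(ii) By monotonicity, we may assume that $m=p-1$. The description \eqref{eq:section} holds for every $\ba$ with a unique entry of largest magnitude. Now $k=1$, so $H$ is a single column. By the assumption on $\ba$, both vectors $\bdelta=\pm\eta H/\|H\|_\infty$ are admissible in \eqref{eq:section}. Given $H$, the variable $\bdelta^\top(\bx^{(0)}-\bar{\bx})$ is centered Gaussian with variance at least $\eta^2\|H\|^2/\|H\|_\infty^2$, which is w.h.p.\ of order $p/\log p$. Its absolute value therefore exceeds $|t_0|$ w.h.p., and one of the two candidates reverses the decision at $\bx^{(0)}$. Hence $\E\mu(\cD)\to1$.
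\end{proof}

\end{document}
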